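# THE LARGEST DOMAIN OF ATTRACTION FOR GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Josephy's domain of attraction theorem gives convergence of Newton's method to a strongly regular solution under the main hypothesis $\theta=dbm<2/3$. Here $d$ is the constant of strong regularity, $m$ is the initial distance, and $b$ is a Lipschitz constant for the derivative near the ball of radius $m$ about the solution. We determine how large $\theta$ may be when any algorithm is allowed.

In the Euclidean norm the limit is $1$. For $\theta<1$, shortened Newton steps converge quadratically at a rate independent of the dimension $n$, provided the neighborhoods of strong regularity are large enough. For each $\theta>1$, every randomized algorithm needs $e^{\Omega(n)}$ evaluations to halve either the error or the residual. This holds even when the solution is unique and Josephy's other hypotheses are satisfied.

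If the derivative at the solution is positive definite with modulus $1/d$, the limit is $2$. Over arbitrary norms, with the hypothesis in its affine invariant form for equations, the limit is Newton's own constant $2/3$. These three sharp results use the fact that $b$ is a local constant. When $b$ is global, we prove exponential hardness for $\theta>1+\sqrt2$.

**AMS Subject Classifications:** 65H10, 65K15, 68Q25, 90C33

**Key Words:** Newton's Method, Generalized Equations, Radius of Convergence, Oracle Complexity

## Significance and Explanation

Algorithms for equations, nonlinear programs and equilibrium problems are usually guaranteed to work only from a good initial guess. For Newton's method the required accuracy is known exactly. That leaves open whether the requirement belongs to Newton's method or to the problem.

Under the usual local assumptions in Euclidean space, a simple rule for shortening the steps tolerates an initial error fifty percent larger. Slightly beyond that point the cost of every method becomes exponential in the number of variables. Higher derivatives, memory and random search do not prevent this.

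## 1. Introduction

Josephy [6] extended Newton's method to generalized equations $0\in f(x)+N_C(x)$, using Robinson's notion of strong regularity [10]. His first theorem guarantees convergence from distances less than $2/(3db)$.

For equations, this radius is due to Rheinboldt [9] and to Traub and Woźniakowski [12], and it is sharp for Newton's iteration. Wang [14] treated more general Lipschitz conditions and found the radius $2/(db)$ within which the solution is unique. Ferreira and Silva [4] obtained sharp Newton radii for generalized equations. Other iterations have also been considered. Traub and Woźniakowski [13] studied the radii of interpolatory iterations, and Polyak and Tremba [8] enlarged the region of convergence by step size rules under uniform regularity assumptions.

On the negative side, Wasilkowski [15] ruled out global convergence of stationary iterations that use linear information. Hirsch, Papadimitriou and Vavasis [5] proved exponential lower bounds for Brouwer fixed points. Yudin and Gasnikov [16] recently proved lower bounds for Gauss–Newton type methods that are sharp up to constant factors. These results do not locate the distance from a regular solution at which efficient computation becomes impossible, and we know of no earlier result that does.

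We find this distance in three settings and bound it in a fourth.

| Setting | Quadratic convergence | Exponentially hard |
|---|---|---|
| Euclidean norm | $\theta<1$ (Theorem 1) | $\theta>1$ (Theorem 3) |
| Euclidean norm, positive definite | $\theta<2$ (Theorem 2) | $\theta>2$ (Theorem 4) |
| Worst norm, equations, affine invariant hypothesis | $\theta<2/3$ ([6], [12]) | $\theta>2/3$ (Theorem 5) |
| Euclidean norm, positive definite, $b$ global | $\theta<2$ (Theorem 2) | $\theta>1+\sqrt2$ (Theorem 6) |

In the first three rows, as in [6], the constant $b$ need only be valid on an open convex set containing the ball of radius $m$ about the solution. Theorem 1 also requires explicit lower bounds on the radii of strong regularity, which hold automatically for equations.

The lower bounds are the main results. Hiding a small region from an algorithm is a standard device; see [7] and, for variational inequalities, [1, Proposition 6.10]. The task here is to do so with arbitrarily little loss in the product $dbm$. The convergence theorems use the familiar devices of damping and regularization (compare [8], [11]), with parameters chosen to reach the thresholds.

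Section 2 defines the problems and the algorithms. Section 3 proves the convergence theorems. Section 4 prepares the main construction, and section 5 proves the lower bounds. Section 6 lists what remains open. Two standard facts are recorded in the appendix.

## 2. Problems and Algorithms

We write $\|\cdot\|$ for a norm on $\mathbb R^n$ and its operator norm, $|\cdot|$ for the Euclidean vector norm, and $\bar B(x,r)$ for a closed ball. Let $C$ be nonempty, closed and convex, with normal cone $N_C$. The linearization of $f$ at $x$ is
$$L_x(z)=f(x)+f'(x)(z-x).$$

**Definition 1.** A solution $x^*$ of $0\in f(x)+N_C(x)$ is *strongly regular* with constants $d,r,R$ if
$$S(p)=(L_{x^*}+N_C)^{-1}(p)\cap\bar B(x^*,r)$$
is single-valued and $d$-Lipschitz for $p\in\bar B(0,R)$.

For an equation, that is, for $C=\mathbb R^n$, we may take $d=\|f'(x^*)^{-1}\|$ and $r=R=\infty$.

**Definition 2.** A generalized equation with starting point $x_0$ is a *problem of radius $\theta$* if there are a solution $x^*$ and positive numbers $d,b,m$ such that:

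1. $x^*$ is strongly regular with constant $d$, and $\|x_0-x^*\|\le m$;
2. $f'$ is $b$-Lipschitz on an open convex set $D\supset\bar B(x^*,m)$;
3. $dbm\le\theta$.

In the Euclidean norm, the problem is *positive definite* if $\langle f'(x^*)h,h\rangle\ge|h|^2/d$ for all $h$. This inequality implies strong regularity with constant $d$ for every $C$.

An equation $f=0$ has *invariant radius* $\theta$ if the equation $f'(x^*)^{-1}f=0$ has radius $\theta$. Newton's iterates are the same for both equations, so they converge when the invariant radius is less than $2/3$. This is the form of the hypothesis used in [12].

For an equation, the hypotheses of [6, Theorem 1] other than $dbm<2/3$ reduce to conditions 1 and 2 together with
$$d\,\|f'(x)-f'(x^*)\|<1\qquad\text{for all }x\in\bar B(x^*,m).\tag{N}$$
Condition (N) makes every Newton step from the ball well defined. It is automatic when $\theta<1$.

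**Example 1.** Let $f(x)=x-x|x|/2$ on $\mathbb R$, so that $x^*=0$ and $d=b=1$. Started at $2/3$, Newton's method alternates between $2/3$ and $-2/3$. Thus $2/3$ is sharp for that method, even on positive definite problems.

All our hard problems are equations with $f$ defined on the whole of $\mathbb R^n$.

**Definition 3.** An *algorithm* is given the norm, $x_0$, and the constants $d,b,m$. It chooses points adaptively, possibly at random. An *evaluation* at $x$ returns the germ of $f$ at $x$, and hence every derivative that exists there. All other computation is free. The algorithm *succeeds* if its output $\hat x$ satisfies
$$\|\hat x-x^*\|\le\tfrac12\|x_0-x^*\|\qquad\text{or}\qquad\|f(\hat x)\|\le\tfrac12\|f(x_0)\|.$$

In particular, finding any zero of $f$ counts as success.

**Definition 4.** A class of equations is *exponentially hard* if there is $c>0$ with the following property. For every sufficiently large $n$ there is a probability distribution on the $n$-dimensional members of the class under which every algorithm making at most $N$ evaluations succeeds with probability at most $(N+1)e^{-cn}$.

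**Lemma 1.** Let $f_e$ be a map depending on a random parameter $e$, let $f_0$ be a fixed map, and let $H_e$ be closed sets. Suppose that:

(a) $f_e=f_0$ outside $H_e$;

(b) every successful output for $f_e$ lies in $H_e$;

(c) each fixed $x$ belongs to $H_e$ with probability at most $p$.

Then an algorithm making at most $N$ evaluations succeeds with probability at most $(N+1)p$.

**Proof.** Fix the random choices of the algorithm and run it on $f_0$, stopping it if it requests more than $N$ evaluations. Its evaluation points and its output are at most $N+1$ points that do not depend on $e$. With probability at least $1-(N+1)p$, all of them lie in the open complement of $H_e$. In that event the run on $f_e$ is identical and does not succeed. Now average over the random choices. ∎

## 3. Enlarging the Domain of Attraction

Both convergence theorems rest on a comparison of two linearizations at a third point.

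**Lemma 2.** For $x\in D$ and $z\in\mathbb R^n$,
$$\|L_{x^*}(z)-L_x(z)\|\le\tfrac b2\,\|x-x^*\|\,\big(\|z-x\|+\|z-x^*\|\big).\tag{1}$$

**Proof.** Put $x_\tau=x^*+\tau(x-x^*)$. The function $\tau\mapsto L_{x_\tau}(z)$ is Lipschitz on $[0,1]$. Almost everywhere its derivative is $\big(\frac{d}{d\tau}f'(x_\tau)\big)(z-x_\tau)$, whose norm is at most
$$b\,\|x-x^*\|\,\big(\tau\|z-x\|+(1-\tau)\|z-x^*\|\big).$$
Integration gives (1). ∎

Inequality (1) shows that, for $\theta<1$, the Newton point is closer to the solution than to the current iterate. In a Euclidean space the Newton direction therefore makes an acute angle with the direction to the solution.

**Theorem 1.** Consider a problem in the Euclidean norm with $\theta_0=dbm<1$. Put $\sigma=\theta_0m/(2-2\theta_0)$, and suppose that $r\ge\sigma$ and $R\ge\sigma/d$. Define
$$q_k=\frac{\theta_k}{2-\theta_k},\qquad\theta_{k+1}=q_k\theta_k,\qquad x_{k+1}=q_k^2x_k+(1-q_k^2)z_k,$$
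where $z_k$ is the solution of $0\in L_{x_k}(z)+N_C(z)$ in $\bar B(x^*,\sigma)$. Then the sequence is well defined, and
$$db\,|x_k-x^*|\le\theta_k\le\theta_0^{\,2^k}.$$

**Proof.** Since $q_k\le\theta_k<1$, the second inequality holds. We prove the first by induction. Assume it for $k$, so that $x_k\in\bar B(x^*,m)$. Let
$$\Delta(z)=L_{x^*}(z)-L_{x_k}(z).$$
This affine map has Lipschitz constant at most $bm$, and $|\Delta(x^*)|\le bm^2/2$. On $\bar B(x^*,\sigma)$ we therefore have
$$|\Delta(z)|\le\tfrac12bm^2+bm\sigma=\sigma/d\le R.$$
Since $S(0)=x^*$, the map $S\circ\Delta$ is a contraction of $\bar B(x^*,\sigma)$ into itself. Because $r\ge\sigma$, its fixed points are exactly the solutions of the linearized problem in that ball. Hence $z_k$ exists and is unique.

Write $s=|z_k-x_k|$ and $a=|z_k-x^*|$. By (1),
$$a\le d\,|\Delta(z_k)|\le\tfrac12\theta_k(s+a),$$
so $a\le q_ks$. Expanding the Euclidean norm gives
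$$|x_{k+1}-x^*|^2=q_k^2|x_k-x^*|^2+(1-q_k^2)(a^2-q_k^2s^2)\le q_k^2|x_k-x^*|^2.$$
This proves the claim for $k+1$. ∎

When $r=R=\infty$, the contraction argument applies on all of $\mathbb R^n$, and $z_k$ is the only solution of the linearized problem. In Example 1 the new iterates are $2/3,\,-1/3,\,1/15,\dots$.

In the positive definite case, regularization reaches the radius of uniqueness.

**Theorem 2.** Consider a positive definite problem with $\theta_0=dbm<2$. Define
$$\lambda_k=\frac{\theta_k^2}{4-2\theta_k},\qquad\theta_{k+1}=\frac{\theta_k^2}{\sqrt{\theta_k^2+(2-\theta_k)^2}},$$
and let $x_{k+1}$ solve
$$0\in L_{x_k}(z)+\frac{\lambda_k}{d}(z-x_k)+N_C(z).\tag{2}$$
Then (2) has exactly one solution, and $db\,|x_k-x^*|\le\theta_k$. The numbers $\theta_k$ decrease to zero and satisfy $\theta_{k+1}\le\theta_k^2/\sqrt2$.

**Proof.** The square root exceeds $\theta_k$ and is at least $\sqrt2$. The recursion has no fixed point in $(0,2)$, so the assertions about $\theta_k$ follow.

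Assume the error bound for $k$, and drop the subscripts on $\theta_k$ and $\lambda_k$. The affine map in (2) is strongly monotone with modulus at least
$$\frac{1-\theta+\lambda}{d}=\frac{3\theta^2-6\theta+4}{d\,(4-2\theta)}>0.$$
Thus (2) has a unique solution $z$.

Put $s=|z-x_k|$, $a=|z-x^*|$ and $\rho=|x_k-x^*|$. The vector
$$L_{x^*}(z)-L_{x_k}(z)-\frac\lambda d(z-x_k)$$
belongs to $(L_{x^*}+N_C)(z)$. Strong monotonicity of $L_{x^*}+N_C$, together with (1), yields
$$a^2\le\tfrac\theta2(s+a)a+\tfrac\lambda2(\rho^2-a^2-s^2).$$
We also have
$$\tfrac\theta2sa\le\tfrac\lambda2s^2+\tfrac{\theta^2}{8\lambda}a^2=\tfrac\lambda2s^2+\tfrac{2-\theta}4a^2.$$
Hence $\big(\tfrac{2-\theta}4+\tfrac\lambda2\big)a^2\le\tfrac\lambda2\rho^2$. Equivalently, $\big((2-\theta)^2+\theta^2\big)a^2\le\theta^2\rho^2$, which gives the error bound for $k+1$. ∎

## 4. A Quadratic Map with a Hidden Axis

The complex function $(z^2-1)/2$ has $d=b=1$ at its zero $z=1$, and its derivative vanishes at distance $1$ from that zero. We use the same function in $n$ dimensions, with a random vector as the real axis. The norm in this section is Euclidean.

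Fix a unit vector $e$. Write $x=te+y$ with $y\perp e$, put $\rho=|x|$, and define
$$Q(x)=\tfrac12(t^2-|y|^2)\,e+ty.$$
The derivative $Q'(x)=tI+(ye^T-ey^T)$ is linear in $x$. Its second term is skew-symmetric with norm $|y|$. Therefore
$$|Q(x)|=\tfrac12\rho^2,\qquad\|Q'(x)\|=\rho,\qquad\|Q'(x)-I\|=|x-e|,\qquad\|Q''\|=1.\tag{3}$$

Although $Q$ and $Q'$ vanish at the origin, nearby values reveal $e$. We remove this information with a cutoff that varies slowly on a logarithmic scale.

Let $\beta$ be a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Fix a smooth function $\omega_0$ with
$$\omega_0(\rho)=\rho^2\ \ (\rho\le\tfrac14),\qquad\omega_0(\rho)=\rho\ \ (\rho\ge\tfrac12),\qquad0<\omega_0'(\rho)<2\ \ (\rho>0).$$
Such a function exists because the required mean slope on $[\frac14,\frac12]$ is $7/4$.

Given $\gamma\in(0,\frac18)$ and $\delta\in(0,\frac1{16})$, put
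$$\chi(\rho)=\beta\!\left(\frac{\log(\rho/(2\delta))}{\log(1/(8\delta))}\right),\qquad\omega(\rho)=\beta(\rho/\delta-1)\,\omega_0(\rho).$$
Thus $\chi=0$ for $\rho\le2\delta$ and $\chi=1$ for $\rho\ge\frac14$. We choose $\delta$, depending only on $\gamma$, so small that
$$\rho|\chi'|\le\gamma,\qquad\rho^2|\chi''|\le\gamma,\qquad0\le\omega'<2.$$
Finally, define
$$Z(x)=\omega(\rho)\,x/\rho,\qquad G(x)=(1-\gamma)\chi(\rho)Q(x)+\gamma Z(x).$$
Both maps are smooth and vanish for $\rho\le\delta$. The term $\gamma Z$ will preserve condition (N). Below, $K$ denotes a sufficiently large absolute constant.

**Lemma 3.** The following relations hold.

(i) $\|(\chi Q)''\|\le1+3\gamma$ and $\|G''\|\le1+K\gamma$ on $\mathbb R^n$.

(ii) $G(e)=\frac{1+\gamma}2e$ and $G'(e)=I$.

(iii) There is $\nu>0$, depending only on $\gamma$, such that $\|G'(x)-I\|\le1-\nu$ whenever $|x-e|\le1$ and $\rho\ge2\delta$.

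**Proof.** By (3) and the product rule,
$$\|(\chi Q)''\|\le1+2\rho|\chi'|+\tfrac12\rho^2\big(|\chi''|+|\chi'|/\rho\big)\le1+3\gamma.$$
The quantities $|\omega''|$, $\omega'/\rho$ and $\omega/\rho^2$ are bounded independently of $\delta$. Hence $\|Z''\|$ is bounded by an absolute constant, and (i) follows.

Near $e$ we have $G(x)=(1-\gamma)Q(x)+\gamma x$, which gives (ii).

For (iii), write
$$G'-I=(1-\gamma)(\chi Q'-I)+(1-\gamma)\chi'\,Q(x)\,x^T/\rho+\gamma(Z'-I).$$
On $\bar B(e,1)$ we have $\|\chi Q'-I\|\le\chi|x-e|+1-\chi\le1$. The matrix $Z'$ is symmetric with eigenvalues $\omega'$ and $\omega/\rho$.

If $2\delta\le\rho\le\frac14$, these eigenvalues are $2\rho$ and $\rho$. Consequently
$$\|G'-I\|\le(1-\gamma)+\tfrac12\gamma\rho+\gamma(1-\rho)\le1-\gamma\delta.$$
If $\rho\ge\frac14$, then $\chi'=0$, and the eigenvalues lie in a fixed compact subset of $(0,2)$. This proves (iii). ∎

We next switch these maps off outside a cone about $e$. Choose a smooth function $k:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,\delta/8]$ and to $1$ on $[\delta/6,\infty)$. Put
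$$\kappa(x)=k(t/\rho),\qquad H_e=\{x:\ \rho\ge\delta,\ t\ge\delta\rho/8\}.$$
The maps $\kappa G$ and $\kappa\chi Q$, taken to be zero at the origin, are smooth and vanish outside $H_e$. The next lemma shows that this cutoff changes nothing on the balls that matter.

**Lemma 4.** For $a\in\{1,2\}$, let $D_a$ be the open ball with center $ae$ and radius $a+\delta^2/20$. Then $\kappa G=G$ and $\kappa\chi Q=\chi Q$ on $D_a$.

**Proof.** Only points with $\rho\ge\delta$ need be considered. For such a point of $D_a$,
$$2at>\rho^2-(2a+1)\delta^2/20\ge\tfrac34\rho^2.$$
Hence $t/\rho>3\delta/16>\delta/6$, and $\kappa(x)=1$. ∎

## 5. Lower Bounds

In every construction the starting point is $x_0=0$. The first theorem shows that no algorithm extends Theorem 1 past $1$ at less than exponential cost. Its proof combines $G$ with a rotation that makes $f(0)$ independent of the hidden axis.

**Theorem 3.** Let $\theta>1$. In the Euclidean norm, the equations of radius $\theta$ are exponentially hard. This remains true if $f$ is required to be $C^\infty$, to have exactly one zero in $\mathbb R^n$, and to satisfy (N).

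**Proof.** Choose $\gamma$ with $1+K\gamma<\theta$, and take $\delta$ and $\nu$ from section 4. Fix a unit vector $u$. Let $\xi$ be uniform on the unit sphere of $u^\perp$, and put
$$e=\tfrac\delta{16}\,u+\sqrt{1-\tfrac{\delta^2}{256}}\;\xi.$$
Let $A$ be the rotation of the plane spanned by $e$ and $u$ that takes $e$ to $u$, extended by the identity on the orthogonal complement. Then
$$\langle Ah,h\rangle\ge\tfrac\delta{16}|h|^2\qquad\text{for all }h.\tag{4}$$

Let $V(x)=\beta(2-4\rho)\,x$. This map equals $x$ for $\rho\le\frac14$ and vanishes for $\rho\ge\frac12$. It satisfies $|V|\le\frac12$ and $\|V'\|,\|V''\|\le K$. Choose $\eta>0$ with
$$\eta<\delta/16,\qquad K\eta<\nu,\qquad1+K\gamma+K\eta\le\theta,$$
and define
$$f_0(x)=\eta V(x)-\tfrac{1+\gamma}2u,\qquad f_e(x)=f_0(x)+\kappa(x)AG(x).$$

*The radius.* By Lemma 3(ii), $f_e(e)=0$ and $f_e'(e)=A$. We may therefore take $x^*=e$ and $d=m=1$. By Lemmas 3(i) and 4, $f_e'$ is $\theta$-Lipschitz on $D_1\supset\bar B(e,1)$.

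*Condition (N).* On $\bar B(e,1)$,
$$\|f_e'(x)-A\|=\|G'(x)+\eta A^TV'(x)-I\|.$$
For $\rho\ge2\delta$ this is at most $1-\nu+K\eta<1$. For $\rho\le2\delta$ the matrix on the right equals
$$\tfrac12(2\gamma Z'-I)+\tfrac12(2\eta A^T-I).$$
Here $\|2\gamma Z'-I\|\le1$, while (4) gives
$$\|2\eta A^T-I\|^2\le1-\eta\delta/4+4\eta^2<1.$$
Thus (N) holds.

*Uniqueness.* If $\rho\le\frac12$, then $|G(x)|\le\frac18+\frac\gamma2$, and so $|f_e(x)|\ge\frac38-\frac\eta2>0$. If $\rho\ge\frac12$, a zero must satisfy
$$\kappa(x)\big((1-\gamma)Q(x)+\gamma x\big)=\tfrac{1+\gamma}2e.$$
This requires $\kappa(x)>0$, and hence $t>0$. The component orthogonal to $e$ gives $((1-\gamma)t+\gamma)y=0$. Therefore $y=0$ and $\kappa(x)=1$. The remaining equation, $(1-\gamma)t^2+2\gamma t=1+\gamma$, has the single positive root $t=1$.

*Hardness.* We apply Lemma 1. Outside $H_e$ we have $f_e=f_0$, and
$$|f_e(x)|\ge\tfrac12(1+\gamma-\eta)>\tfrac12|f_e(0)|.$$
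The ball $\bar B(e,\frac12)$ lies in $H_e$. Thus (a) and (b) hold. If $x\in H_e$, then $x\neq0$ and $\langle\xi,x\rangle\ge\delta|x|/16$. By Lemma A.1, (c) holds with
$$p=\exp\big(-(n-1)\delta^2/512\big).$$
Since $\delta$ depends only on $\theta$, the theorem follows. ∎

In the positive definite case the model is $z^2/2-z$, whose zeros lie at distance $2$. We use one additional direction to remove the zero at the starting point.

**Theorem 4.** Let $\theta>2$. The positive definite equations of radius $\theta$ are exponentially hard, even with $f$ of class $C^\infty$.

**Proof.** Choose $\gamma$ with $2(1+3\gamma)<\theta$, and take $\delta$ from section 4. Fix a unit vector $u$, let $P$ be the orthogonal projection onto $u^\perp$, and let $e$ be uniform on the unit sphere of $u^\perp$.

For a number $t_*>2$ to be chosen, put $s_*=\sqrt{t_*^2-2t_*}$ and $\varepsilon=t_*s_*$. Define
$$f_0(x)=\varepsilon u-Px,\qquad f_e=f_0+\kappa\chi Q,\qquad x^*=t_*e-s_*u,\qquad m=|x^*|.$$
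As $t_*$ decreases to $2$, the point $x^*$ tends to $2e$. Fix $t_*$, independently of $n$ and $e$, so close to $2$ that
$$\bar B(x^*,m)\subset D_2,\qquad\bar B(x^*,m/2)\subset H_e,\qquad(1+3\gamma)m\le\theta.$$

Near $x^*$ we have $\kappa\chi=1$. Since $Q(x^*)=t_*e-\varepsilon u$ and $Px^*=t_*e$, the point $x^*$ is a zero of $f_e$. The symmetric part of $f_e'(x^*)$ is $t_*I-P$, whose eigenvalues exceed $1$. By Lemmas 3(i) and 4, $f_e'$ is $(1+3\gamma)$-Lipschitz on $D_2$. The problem is therefore positive definite of radius $\theta$, with $d=1$.

Outside $H_e$ we have $f_e=f_0$ and $|f_0(x)|\ge\varepsilon=|f_e(0)|$. By Lemma A.1, Lemma 1 applies with $p=\exp(-(n-1)\delta^2/128)$. ∎

For equations, the iterates of Theorem 1 are unchanged when $f$ is multiplied by an invertible matrix. That theorem therefore also covers invariant radii below $1$. We now show that this gain depends on the norm. The next construction uses balls that all pass through the starting point, although every point a little farther along the first coordinate lies in very few of them.

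**Theorem 5.** Let $\theta>2/3$. There are norms on $\mathbb R^n$, depending on $\theta$ and $n$ and known to the algorithm, for which the equations of invariant radius $\theta$ are exponentially hard.

**Proof.** We may assume $\theta<1$. Choose $a\in(\frac12,1)$ so close to $1$ that
$$\sigma:=\frac{\theta a^2}{2(1-\theta a)}>1,$$
and put
$$\delta=1-a,\qquad\varepsilon=\min\Big\{\frac14,\ \frac{\sigma-1}{\sigma+1}\Big\},\qquad\tau=\frac{\varepsilon\delta}6.$$
By Lemma A.1 there is a set $E$ of at least $\frac12\exp((n-1)\tau^4/8)$ unit vectors in $\mathbb R^{n-1}$ with $|\langle e,e'\rangle|\le\tau^2/2$ for $e\ne e'$.

*The norm.* Write $x=(s,w)\in\mathbb R\times\mathbb R^{n-1}$, and define
$$\phi_e(x)=(1+\varepsilon)\langle e,w\rangle-\varepsilon s,\qquad\|x\|=\max\Big\{|s|,\ |w|,\ \max_{e\in E}|\phi_e(x)|\Big\}.$$
Let $e$ be uniform on $E$, and put $x^*=(1,e)$ and $v=(1,-e/\sigma)$. We have $\phi_e(x^*)=1$ and
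$$|\phi_e(v)|=(1+\varepsilon)/\sigma+\varepsilon\le1.$$
For $e'\ne e$, both $|\phi_{e'}(x^*)|$ and $|\phi_{e'}(v)|$ are at most $(1+\varepsilon)\tau^2/2+\varepsilon<1$. Hence $\|x^*\|=\|v\|=1$.

*The equation.* Let
$$g(s)=\begin{cases}\frac12(s-1)^2,&s\ge\delta,\\[2pt]\frac12a^2-a(s-\delta),&s\le\delta,\end{cases}\qquad F_e(x)=x-x^*+\theta g(s)v.$$
Then $F_e(x^*)=0$, $F_e'(x^*)=I$, and $F_e'$ is $\theta$-Lipschitz.

For $s\le\delta$ the map $F_e$ is affine, with linear part $J_ex=x-\theta as\,v$. The matrix $J_e$ is invertible because $\theta a<1$. Since $\sigma=\theta a^2/2+\theta a\sigma$, the extension of this affine map vanishes at $x^*+\sigma v=(1+\sigma,0)$. Consequently
$$J_e^{-1}F_e(x)=(s-1-\sigma,\ w)\qquad\text{for }s\le\delta,\tag{5}$$
which does not depend on $e$.

Choose a smooth function $\ell\le1$ with $\ell(s)=s$ for $s\le\frac12$. Choose a smooth function $\pi_e$ equal to $1$ on $\bar B(x^*,1+\varepsilon\delta/8)$ and to $0$ outside $\bar B(x^*,1+\varepsilon\delta/4)$. Define
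$$f_0(x)=(\ell(s)-1-\sigma,\ w),\qquad f_e=\pi_eJ_e^{-1}F_e+(1-\pi_e)f_0.$$
On $\bar B(x^*,1+\varepsilon\delta/8)$ we have $f_e'(x^*)^{-1}f_e=F_e$. Thus $f_e=0$ has invariant radius $\theta$.

*Hardness.* In this proof let
$$H_e=\{x:\ s\ge\delta,\ \|x-x^*\|\le1+\varepsilon\delta/4\}.$$
By (5), $f_e=f_0$ outside $H_e$. Moreover,
$$\|f_0(x)\|\ge\sigma>\tfrac12(1+\sigma)=\tfrac12\|f_e(0)\|,$$
and $\bar B(x^*,\frac12)\subset H_e$. This gives (a) and (b) of Lemma 1.

If $x\in H_e$, then $\phi_e(x)\ge-\varepsilon\delta/4$ and $s\ge\delta$, so $\langle e,w\rangle\ge\varepsilon\delta/2$. Also $0<|w|\le3$, and hence $\langle e,w\rangle\ge\tau|w|$. Suppose this holds for $j$ members of $E$. Summing those members gives
$$j^2\tau^2\le\Big|\sum e\Big|^2\le j+\tfrac12j^2\tau^2,$$
so $j\le2/\tau^2$. Thus (c) holds with $p=2/(\tau^2\,\#E)$, which is exponentially small. ∎

The equations $J_ef_e=0$ have radius $\theta$ in the ordinary sense. Hence an algorithm whose behavior is unchanged by invertible linear transformations of $f$ needs exponentially many evaluations to halve the error on Josephy's own class, for these norms and any $\theta>2/3$.

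The last theorem shows that exponential hardness at a moderate radius persists when the Lipschitz constant is global.

**Theorem 6.** Let $\theta>1+\sqrt2$. The positive definite equations of radius $\theta$ are exponentially hard, even if $D=\mathbb R^n$ and $f$ is a gradient.

**Proof.** Put $\rho_0=1+\sqrt2$, and define the $C^1$ function
$$\psi(\rho)=\begin{cases}\rho-\frac12\rho^2,&0\le\rho\le1+1/\sqrt2,\\[2pt]\frac12(\rho_0-\rho)^2,&1+1/\sqrt2\le\rho\le\rho_0,\\[2pt]0,&\rho\ge\rho_0.\end{cases}$$
Then $\Psi(x)=\int_0^{|x|}\psi$ is of class $C^2$. It is smooth away from the origin and two spheres.

At a smooth point, let $h$ be a unit vector, and put $\rho=|x|$ and $\alpha=\langle h,x\rangle/\rho$. Differentiation gives
$$\Psi'''(x)[h,h,h]=\psi''\alpha^3+3B\alpha(1-\alpha^2),\qquad B=\psi'/\rho-\psi/\rho^2.$$
On the first interval, $B=-\frac12$. On the second, $B=-z-z^2/2$ with $z=(\rho_0-\rho)/\rho\in[0,\sqrt2-1]$, so $|B|\le\frac12$. Since $|\psi''|\le1$,
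$$|\Psi'''(x)[h,h,h]|\le\tfrac12\big(3|\alpha|-|\alpha|^3\big)\le1.$$
Each line meets the exceptional set in finitely many points. Lemma A.2 therefore shows that $\nabla^2\Psi$ is $1$-Lipschitz on $\mathbb R^n$.

Fix $a\in(\rho_0,\theta)$, and choose $t\in(0,\frac14)$ with $(a+t)/(1-t)\le\theta$. Fix a unit vector $u$, let $e$ be uniform on the unit sphere, and define
$$f_0(x)=\psi(t)u,\qquad f_e(x)=f_0(x)+\nabla\Psi(x-ae).$$
The point $x^*=ae-tu$ is a zero, and $f_e'(x^*)$ is symmetric with eigenvalues $1-t$ and $1-t/2$. The problem is thus positive definite of radius $\theta$, with $b=1$, $d=1/(1-t)$ and $m=a+t$.

Take $H_e=\bar B(ae,\rho_1)$, where $\rho_1=\max\{\rho_0,3a/4\}<a$. Outside this ball, $f_e$ has the constant value $f_e(0)\ne0$. The ball contains $\bar B(x^*,m/2)$. Finally, $x\in H_e$ implies $x\ne0$ and
$$\langle e,x\rangle\ge|x|\sqrt{1-\rho_1^2/a^2}.$$
Lemmas A.1 and 1 now give the result. ∎

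## 6. Concluding Remarks

We have not settled the boundary values $\theta=2/3$, $1$ and $2$. We have also not optimized the constant $c$ of Definition 4, which in our constructions tends to zero as $\theta$ approaches the threshold.

When $b$ is a global constant, our results are not sharp. They place the Euclidean threshold in $[1,1+\sqrt2]$, and in $[2,1+\sqrt2]$ for positive definite problems. For general norms, we have not determined the threshold when the hypothesis is $dbm\le\theta$ and the algorithm need not be affine invariant.

## APPENDIX A

### TWO STANDARD RESULTS

**Lemma A.1** ([2, Lemma 2.2]). Let $\xi$ be uniform on the unit sphere of $\mathbb R^k$, let $|v|\le1$, and let $0<\tau<1$. Then
$$\Pr\{\langle\xi,v\rangle\ge\tau\}\le e^{-k\tau^2/2}.$$
Consequently there are at least $\frac12e^{k\tau^2/2}$ unit vectors whose pairwise inner products are at most $\tau$ in absolute value.

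For the second assertion, take a maximal such set. The double caps $\{\xi:|\langle\xi,e\rangle|\ge\tau\}$ about its members cover the sphere.

**Lemma A.2** (Banach [3]). If $T$ is a symmetric trilinear form on a Euclidean space, then
$$\max_{|h_1|=|h_2|=|h_3|=1}|T[h_1,h_2,h_3]|=\max_{|h|=1}|T[h,h,h]|.$$
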